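# Smooth finite bases fit all quantile and expectile curves only in location-scale models

Claude

*Autonomous unpublished manuscript*

**Abstract** Quantile and expectile curves are often estimated with the same polynomial or spline basis. This paper asks when both descriptions can be exact. The covariate ranges over an open interval, and the conditional distributions are integrable and non-degenerate. We prove that if the quantile and expectile curves of all levels lie in a finite-dimensional space of infinitely differentiable functions, then the model is a location-scale model. Continuous splines with finitely many fixed knots are covered as well, and no density is assumed. The statement fails, already for quadratic polynomials, if the extreme expectile levels are left out. We show that wherever the mapping between the retained levels depends on the covariate, the model takes one of two explicit forms on some interval of levels and covariate values. Consequences for the bias of local polynomial estimators are given.

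**Keywords** Expectile regression · Local polynomial fitting · Location-scale model · Model specification · Quantile regression

## 1 Introduction

The effect of a covariate $X$ on the distribution of a response $Y$ can be described by the quantile curves $q_\alpha(\cdot)$ or by the expectile curves $\tau_\omega(\cdot)$ of Newey and Powell (1987). Either family determines the conditional distribution. In practice the curves are represented, locally or globally, in a finite basis, and the two fits are then compared or converted into each other; see Schulze Waltrup et al. (2015).

In a location-scale model $Y=m(X)+\sigma(X)\epsilon$, the two functions $m$ and $\sigma$ span every curve of both families. Moreover, the mapping from quantile levels to expectile levels does not depend on the covariate (Yao and Tong 1996). Adam and Gijbels (2022) use these facts to select bandwidths for local polynomial expectile regression, and in particular to borrow the quantile rule of Yu and Jones (1998).

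One would expect more basis functions to allow more models. For quantiles alone this is so: positive combinations of any number of fixed quantile functions, with coefficients depending on $x$, define a valid model. Our question is whether anything is gained when the expectile curves have to be represented too. Is there a model, other than a location-scale model, in which both families span finite-dimensional spaces?

The closest earlier work concerns a single distribution. Jones (1994) represented expectiles as quantiles of a related distribution. Koenker (1993) and Zou (2014) recovered a distribution from a prescribed mapping between the levels. Bellini et al. (2014) and Delbaen (2013) expressed an expectile as an extremum of weighted averages of quantiles. That representation readily answers our question for straight lines (Remark 2), but the argument breaks down for parabolas. Koenker et al. (2013) compared quantile regression with a different alternative, distribution regression. We know of no earlier answer for nonlinear bases.

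We show that, for integrable non-degenerate conditional distributions, the answer is negative for every smooth basis of any finite size. The reason is global. Models with quadratic curves at all levels in $[0.01,0.99]$ need not be location-scale models. We find the local form of such exceptions, and then show that none of them extends to all levels.

Section 2 sets out the duality between the two families. The main results are in Sect. 3, and Sect. 4 applies them to local polynomial fitting. Section 5 concludes. The two theorems are proved in the Appendix.

## 2 Expectiles, quantiles and the mapping between levels

Let $I$ be an open interval. For $x\in I$, let $F_x$ be the distribution of $Y$ given $X=x$, with expectation operator $\mathrm E_x$. We use the following assumptions.

**(A1)** Each $F_x$ has a finite mean $m(x)$ and is not a point mass.

**(A2)** $V$ is a finite-dimensional linear space of infinitely differentiable functions on $I$.

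The model is a *location-scale model* if $F_x$ is the law of $m(x)+\sigma(x)\epsilon$, where $\sigma>0$ and the law of $\epsilon$ does not depend on $x$. A finite variance is not required.

Consider the plane curve $\mathcal C_x$ traced, as $y$ runs through $\mathbb R$, by
$$(a,b)=\big(\mathrm E_x(y-Y)_+,\ \mathrm E_x(Y-y)_+\big).$$
Note that $a-b=y-m(x)$. The expectile $\tau_\omega(x)$ is the unique $y$ with $(1-\omega)a=\omega b$. Hence $\mathcal C_x$ meets the ray through $(\omega,1-\omega)$ only at $M_\omega(x)(\omega,1-\omega)$, where
$$M_\omega(x)=\mathrm E_x|Y-\tau_\omega(x)|,\qquad \tau_\omega(x)=m(x)+(2\omega-1)M_\omega(x). \tag{1}$$

The quantile $q_\alpha(x)=\inf\{y:F_x(y)\ge\alpha\}$ minimizes the expected check loss $(1-\alpha)a+\alpha b$. The minimum is
$$\Lambda_\alpha(x)=\int_0^\alpha\{m(x)-q_v(x)\}\,\mathrm dv>0 . \tag{2}$$
Let $\Lambda'_\alpha=m-q_\alpha$ denote its left derivative in $\alpha$. The point of $\mathcal C_x$ at $y=q_\alpha(x)$ is
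$$P_\alpha(x)=\big(\Lambda_\alpha-\alpha\Lambda_\alpha',\ \Lambda_\alpha+(1-\alpha)\Lambda'_\alpha\big)(x). \tag{3}$$
The value of $a/(a+b)$ at this point is the level mapping $\omega(\alpha,x)$ of Adam and Gijbels (2022, Proposition 1).

Evaluating the check loss at an expectile gives
$$\Lambda_\alpha(x)\le c(\alpha,\omega)M_\omega(x),\qquad c(\alpha,\omega)=(1-\alpha)\omega+\alpha(1-\omega). \tag{4}$$
Equality holds if $\omega=\omega(\alpha,x)\in(0,1)$. For every $\omega$, it also holds at $\alpha=F_x(\tau_\omega(x))\in(0,1)$. This is the representation of Delbaen (2013, Theorem 4) in other notation.

The following facts are essentially known. Part (iii) combines Yao and Tong (1996) with the idea of Koenker (1993) and Zou (2014).

**Proposition 1** *Assume* (A1).

*(i) The function $\omega\mapsto1/M_\omega(x)$ is concave. Further, $M_\omega(x)\ge2\Lambda_{1/2}(x)$, and $(1-\omega)M_\omega(x)\to0$ as $\omega\uparrow1$.*

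*(ii) If $\omega\mapsto M_\omega(x)$ is differentiable at $\omega$, exactly one level $\alpha=\alpha(\omega,x)$ gives equality in (4). It is determined by*
$$(1-\alpha)\,\partial_\omega\{\omega M_\omega(x)\}+\alpha\,\partial_\omega\{(1-\omega)M_\omega(x)\}=0. \tag{5}$$

*(iii) If, for every $\alpha$, the function $\omega(\alpha,\cdot)$ is constant, then the model is a location-scale model.*

*Proof* (i) By (4), $1/M_\omega=\min_\alpha c(\alpha,\omega)/\Lambda_\alpha$ is a minimum of affine functions. The choice $\alpha=1/2$ gives the lower bound. Finally, $(1-\omega)M_\omega=\mathrm E_x(Y-\tau_\omega)_+$, and $\tau_\omega$ increases to the upper end of the support.

(ii) Equation (5) is the first-order condition for equality in (4). Its two derivatives cannot both vanish, since $M_\omega>0$.

(iii) Fix $x,x'$. Then $P_\alpha(x)=\rho(\alpha)P_\alpha(x')$ with $\rho>0$. By (3), the functions $\log\Lambda_\alpha(x)$ and $\log\Lambda_\alpha(x')$ have the same left derivative. They are locally Lipschitz in $\alpha$, so $\rho$ is constant. Thus $q_\alpha(x)-m(x)=\rho\{q_\alpha(x')-m(x')\}$ for all $\alpha$. □

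## 3 Models with a finite basis

### 3.1 All levels

**Theorem 1** *Assume* (A1) *and* (A2). *If $q_\alpha\in V$ and $\tau_\omega\in V$ for all $\alpha,\omega\in(0,1)$, then the model is a location-scale model, with $m,\sigma\in V$.*

The proof is in Sect. A.1. Different bases for the two families are allowed, since $V$ may be the sum of two spaces. For a model with smooth curves there are thus only two possibilities. Either all curves together span a space of dimension at most two, or one of the two families spans a space of infinite dimension.

**Remark 1** Theorem 1 extends to a finite-dimensional space of continuous functions that are smooth between finitely many fixed knots. Indeed, the standardized quantile $(q_\alpha-m)/\Lambda_{1/2}$ is continuous, and by the theorem it is constant between knots. The theorem also extends to a smooth basis on a connected open subset of $\mathbb R^d$, by restriction to line segments.

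**Remark 2** Straight lines are an elementary case. If $\Lambda_\alpha$ and $M_\omega$ are affine in $x$, then so is the non-negative function $c(\alpha,\omega)M_\omega-\Lambda_\alpha$. If it vanishes at one point of $I$, it vanishes everywhere. The pairs of levels giving equality in (4) are therefore the same for all $x$. For parabolas this reasoning fails, because the difference can have a double zero that moves with the levels.

### 3.2 A range of levels

Theorem 1 rests on the following description of what can happen over a limited range of levels.

**Theorem 2** *Assume* (A1) *and* (A2). *Let $J,\Omega\subset(0,1)$ be open intervals with $\Lambda_\alpha\in V$ for $\alpha\in J$ and $M_\omega\in V$ for $\omega\in\Omega$. Suppose that $\omega(\alpha_0,x_0)\in\Omega$ and $\partial_x\omega(\alpha_0,x_0)\ne0$ for some $\alpha_0\in J$ and $x_0\in I$. Then there are non-empty open intervals $\Omega_0\subset\Omega$ and $I_0\subset I$ such that on $\Omega_0\times I_0$ either*
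$$M_\omega(x)=A(x)\big\{\ell_1(\omega)^{-1/k}+B(x)\,\ell_2(\omega)^{-1/k}\big\}^k \tag{6}$$
*or*
$$M_\omega(x)=A(x)\,\frac{\{\ell_1(\omega)+B(x)\,\ell_2(\omega)\}^k}{\ell_2(\omega)^{k+1}} . \tag{7}$$
*Here $k\ge1$ is an integer, $\ell_1,\ell_2$ are linearly independent affine functions with complex coefficients, and $A,B$ are smooth and complex-valued. The functions $A$ and $B'$ have no zeros, and in (6) neither has $B$.*

We call the zeros of $\ell_1\ell_2$ in (6), and of $\ell_2$ in (7), *singular levels*. The interval $\Omega_0$ contains none, and the roots in (6) are continuous branches. The proof is in Sect. A.2.

The next example shows that every $k$ occurs in (6), and that the extreme expectile levels cannot be omitted from Theorem 1.

**Example 1** Fix $k\ge1$ and $\eta\in(0,1/2)$. Let $I=(1,2)$, $r=1/(k+1)$ and $S=x^k(1-\alpha)^r+\alpha^r$. Then
$$S^{k+1}=\sum_{j=0}^{k+1}\binom{k+1}{j}x^{kj}e_j(\alpha),\qquad e_j(\alpha)=(1-\alpha)^{jr}\alpha^{1-jr}.$$
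Each $e_j$ is non-negative and concave, and $e_1$ is strictly concave.

Take $0<\delta<\eta$. Modify each $e_j$ outside $[\delta,1-\delta]$ so that it is concave, Lipschitz and zero at $0$ and $1$, keeping $e_1$ strictly concave. Call the modified sum $\Lambda_\alpha(x)$ and put $q_\alpha(x)=-\Lambda'_\alpha(x)$. This is the quantile function of a bounded continuous distribution with mean zero. All its quantile curves are polynomials of degree at most $k(k+1)$.

For $\delta<\alpha<1-\delta$, formula (3) gives $P_\alpha(x)=S^k\big(x^k(1-\alpha)^{r-1},\alpha^{r-1}\big)$. At this point
$$x^{k+1}a^{-1/k}+b^{-1/k}=1,\qquad \frac{\omega(\alpha,x)}{1-\omega(\alpha,x)}=x^k\Big(\frac{\alpha}{1-\alpha}\Big)^{kr}.$$
The level mapping depends on $x$, so this is not a location-scale model. For small $\delta$, every $\omega\in[\eta,1-\eta]$ is attained at every $x\in I$, and
$$\tau_\omega(x)=(2\omega-1)\big\{x^{k+1}\omega^{-1/k}+(1-\omega)^{-1/k}\big\}^k .$$
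These are again polynomials of degree at most $k(k+1)$. For $k=1$, the quantile curves and these expectile curves have degree at most two.

## 4 Consequences for local polynomial fitting

Consider estimation of the $j$th derivative by a local polynomial of degree $p$, with $p-j$ odd, a symmetric kernel and bandwidth $h$. Under the conditions of Adam and Gijbels (2022, Eq. (20)), the leading bias of the expectile estimator is a constant multiple of $\tau_\omega^{(p+1)}(x)h^{p+1-j}$. For quantiles, $q_\alpha^{(p+1)}$ plays the same role; see Fan et al. (1994) for $p=1$.

Rules that transfer one bandwidth across levels simplify these bias functions. For instance, Yu and Jones (1998) treat $q_\alpha''$ as free of $\alpha$. We can now say when such simplifications are exact for both families.

**Corollary 1** *Assume* (A1), *let all quantile and expectile curves be infinitely differentiable on $I$, and let $p\ge0$.*

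*(i) The functions $q_\alpha^{(p+1)}$ and $\tau_\omega^{(p+1)}$, $\alpha,\omega\in(0,1)$, span a finite-dimensional space if and only if the model is a location-scale model.*

*(ii) Both $q_\alpha^{(p+1)}$ and $\tau_\omega^{(p+1)}$ are free of the level if and only if, in addition, $\sigma$ is a polynomial of degree at most $p$.*

*(iii) They all vanish if and only if, in addition to this, $m$ is a polynomial of degree at most $p$.*

*Proof* If the derivatives span a finite-dimensional space, so do the curves, and Theorem 1 applies. In a location-scale model,
$$q_\alpha^{(p+1)}=m^{(p+1)}+\sigma^{(p+1)}q_{\alpha,\epsilon},\qquad \tau_\omega^{(p+1)}=m^{(p+1)}+\sigma^{(p+1)}\tau_{\omega,\epsilon},$$
where the quantiles and expectiles of $\epsilon$ are not constant in the level. All three statements follow. □

## 5 Further discussion and conclusion

Suppose that the shape of the conditional distribution changes with the covariate. Then no finite smooth basis represents all quantile and expectile curves. A procedure that fits both families in a fixed basis of this kind must incur approximation error at some level. Example 1 shows that the error can be confined to the extreme expectiles, and Theorem 2 shows how special such models are.

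Two questions remain open. Our proof uses differentiability in $x$, and we do not know whether continuity of the basis suffices. The results are also qualitative: they give no lower bound on the approximation error in terms of the dimension of $V$ and the change in shape.

## Appendix

Membership of $V$ is described by linear relations among point values. So $V$ is closed under pointwise limits and under integration over a parameter. Also, if $f(\theta,x)$ is analytic in $\theta$ on an interval and $f(\theta,\cdot)\in V$ on an open subinterval, then $f(\theta,\cdot)\in V$ throughout.

We use the following reduction. Any open interval contains a subinterval on which the restriction of $V$ has minimal dimension. The Wronskian of a basis cannot vanish identically there, since the basis would then be linearly dependent on a smaller interval. So on a further subinterval, $V$ is the solution space of a monic linear differential equation $\mathcal Lf=0$. Replacing $\mathcal L$ by $\partial_x^3\mathcal L$, which enlarges $V$, we may assume that its order is $d\ge3$. On such an interval:

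**(U)** A function in $V$ with uncountably many zeros vanishes identically. Consequently, every uncountable set contains $d$ nodes at which interpolation from $V$ is unique.

### A.1 Proof of Theorem 1

We have $m=\tau_{1/2}\in V$. By (1) and (2), all $\Lambda_\alpha$ and $M_\omega$ lie in $V$, where $\omega=1/2$ is included by continuity. In a location-scale model, $\sigma$ is a multiple of $\Lambda_{1/2}$, so it also lies in $V$.

Suppose that the model is not a location-scale model. By Proposition 1(iii), $\partial_x\omega(\alpha_0,x_0)\neq0$ for some $\alpha_0,x_0$, and then $0<\omega(\alpha_0,x_0)<1$. Apply Theorem 2 with $J=\Omega=(0,1)$, and shrink $I_0$ so that (U) holds.

Let $\widetilde M_\omega(x)$ be the right side of (6) or (7), continued analytically in $\omega$. Let $\omega_0$ be the left end of $\Omega_0$. Take the largest $\omega_+\le1$ such that $(\omega_0,\omega_+)$ contains no singular level and $M=\widetilde M$ on $(\omega_0,\omega_+)\times I_0$.

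*The level $\omega_+$ is not singular.* By Proposition 1(i), $(\omega_+-\omega)M_\omega(x)\to0$ as $\omega\uparrow\omega_+$. At a singular level, however, $|\widetilde M|$ grows like the inverse distance in (6), and like its $(k+1)$th power in (7).

Thus $\widetilde M$ extends past $\omega_+$, and by Proposition 1(i) it is real and positive near $\{\omega_+\}\times I_0$. Put $\widetilde\gamma(\omega,x)=\widetilde M_\omega(x)(\omega,1-\omega)$, and define $\widetilde\alpha(\omega,x)$ by (5) with $\widetilde M$ in place of $M$.

In suitable complex linear coordinates, $\widetilde\gamma$ is $\widetilde M(\ell_1,\ell_2)$. Let $Z=\ell_1/\ell_2$, and let $W$ be the derivative of the first coordinate with respect to the second along the curve. Differentiating (6) and (7) gives, respectively,
$$W=-B(x)Z^{1+1/k},\qquad W=(1+1/k)Z+B(x)/k. \tag{A.1}$$
Here $Z$ is a Möbius function of $\omega$, and $W$ is a Möbius function of $\widetilde\alpha$. By continuity, $\widetilde\alpha(\omega_+,x)\in[0,1]$. By (A.1), both $\partial_\omega\widetilde\alpha$ and $\partial_x\widetilde\alpha$ are non-zero at $\omega_+$. In particular, $\widetilde\alpha(\omega_+,x)\in(0,1)$.

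*The model follows $\widetilde M$ beyond $\omega_+$.* Fix $x_1\in I_0$ and put $\alpha_1=\widetilde\alpha(\omega_+,x_1)$. On a small rectangle $J_1\times I_1$ around $(\alpha_1,x_1)$, let $\widetilde\omega(\alpha,x)$ be the inverse of $\widetilde\alpha(\cdot,x)$, and set
$$\widetilde\Lambda_\alpha(x)=c(\alpha,\widetilde\omega)\,\widetilde M_{\widetilde\omega}(x).$$
This function is analytic in $\alpha$. It equals $\Lambda_\alpha(x)$ wherever $\widetilde\omega(\alpha,x)<\omega_+$.

After shrinking $I_1$, that inequality holds on all of $I_1$ for an open interval of values of $\alpha$. By analyticity, $\widetilde\Lambda_\alpha\in V|_{I_1}$ for every $\alpha\in J_1$. For $\alpha$ near $\alpha_1$, the inequality holds on a non-empty open part of $I_1$, because $\partial_x\widetilde\omega\ne0$. So (U) gives $\Lambda_\alpha=\widetilde\Lambda_\alpha$ on $I_1$ for these $\alpha$.

By (3), $P_\alpha(x)=\widetilde\gamma(\widetilde\omega(\alpha,x),x)$ near $(\alpha_1,x_1)$. Hence $\widetilde\gamma(\omega,x)\in\mathcal C_x$ for all $(\omega,x)$ near $(\omega_+,x_1)$.

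If $\omega_+=1$, this yields points of $\mathcal C_x$ with a negative coordinate, which is impossible. If $\omega_+<1$, it yields $M=\widetilde M$ near $(\omega_+,x_1)$. Since $\widetilde M_\omega\in V|_{I_0}$ by analyticity, (U) extends the equality to all $x\in I_0$ for $\omega$ near $\omega_+$. This contradicts the choice of $\omega_+$. □

### A.2 Proof of Theorem 2

By (3), $P_\alpha\in V^2$ for $\alpha\in J$. Pass to a subinterval of $I$ on which the reduction above applies, $\partial_x\omega(\alpha_0,\cdot)\ne0$, and $\omega(\alpha_0,\cdot)\in\Omega$.

*Step 1: smoothness in the levels.* The map $\alpha\mapsto P_\alpha\in V^2$ is left-continuous. So, for $\alpha$ in some interval $(\alpha_0-\varepsilon,\alpha_0)$ and $\omega$ in some open interval $\Omega_1\subset\Omega$, the equation $\omega(\alpha,x)=\omega$ has a locally unique solution $x(\alpha,\omega)$, smooth in $\omega$.

The functions $\omega\mapsto M_\omega(x)$ on $\Omega$ are spanned by finitely many of them. By Proposition 1(i), they are all differentiable outside one countable set. Choose $\omega_1\in\Omega_1$ outside that set. By Proposition 1(ii), the map $\alpha\mapsto x(\alpha,\omega_1)$ is injective. By (U), its range contains interpolation nodes $x(\alpha_i,\omega_1)$, $i=1,\dots,d$.

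The value of $M_\omega$ at $x(\alpha_i,\omega)$ is the sum of the coordinates of $P_{\alpha_i}$ at that point, and so it is smooth in $\omega$. Interpolation shows that $M_\omega(x)$ is jointly smooth for $\omega$ near $\omega_1$. By (5), so is $\alpha(\omega,x)$.

By Sard's theorem, some $\alpha^*\in(\alpha_0-\varepsilon,\alpha_0)$ is a regular value of $\alpha(\omega_1,\cdot)$. Put $x^*=x(\alpha^*,\omega_1)$. Then $\partial_x\alpha\ne0$ at $(\omega_1,x^*)$. Differentiating $\alpha(\omega(\alpha^*,x),x)=\alpha^*$ shows that $\partial_\omega\alpha\neq0$ there too. By the inverse function theorem and equality in (4), $\Lambda$ is jointly smooth near $(\alpha^*,x^*)$.

Now put
$$u=\frac{\alpha}{1-\alpha},\quad w=\frac{\omega}{1-\omega},\quad H(u,x)=\frac{\Lambda_\alpha(x)}{1-\alpha},\quad G(w,x)=(1-\omega)M_\omega(x),$$
with base values $u^*,w^*$. From here on, the subscripts $u,w,x,t$ denote partial derivatives. Inequality (4) reads $H\le(u+w)G$. At corresponding levels $w=w(u,x)$, the first-order conditions give
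$$H=(u+w)G,\qquad H_u=G,\qquad G_w=-\frac{G}{u+w}. \tag{A.2}$$
The quantities $H$, $H_u$, $w_x$ and $H_{uu}=G_ww_u$ are non-zero.

Any germ $H$ with $HH_uH_{uu}\ne0$ determines a unique germ $G$ satisfying (A.2), through $w=H/H_u-u$ and $G=H_u$. We call $G$ the *dual* of $H$.

*Step 2: analyticity in the levels.* Differentiation in $x$ at fixed $w$ is the operator
$$D=\partial_x+\xi\,\partial_u,\qquad \xi=-\frac{w_x}{w_u}=\frac{H_xH_u-HH_{xu}}{HH_{uu}}\ne0 .$$
From (A.2),
$$DG=\frac{H_x}{u+w},\qquad D^2G=\frac{H_{xx}-\xi^2H_{uu}}{u+w}.$$
Regarded as a function of the partial derivatives of $H$, the last expression has derivative $\xi^2/(u+w)$ with respect to $H_{uu}$. By induction, for $j\ge3$,
$$D^jG=\frac{\xi^j}{u+w}\,\partial_u^jH+\mathcal R_j .$$
Here $\mathcal R_j$ is rational in $u$ and the other partial derivatives of $H$ of order at most $j$. Its denominator is a product of powers of $H$, $H_u$ and $H_{uu}$.

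Write $H=\sum_{i=1}^d f_i(u)\varphi_i(x)$ in a basis of $V$. For fixed $x$, the equation $\mathcal LG=0$ expresses $\partial_u^dH(u,x)$ as a rational function of $u$ and the $f_i^{(l)}(u)$, $l<d$. Using $d$ interpolation nodes near $x^*$, we obtain an analytic system of ordinary differential equations for $(f_1,\dots,f_d)$. So the $f_i$ are analytic near $u^*$. The duals $G(\cdot,x)$ are then analytic near $w^*$, and by interpolation so are their coefficients.

*Step 3: a complex parameter.* Let $\mathcal H$ and $\mathcal G$ be the finite-dimensional spans of the functions $H(\cdot,x)$ and $G(\cdot,x)$. For $\Phi\in\mathcal H$ near $H(\cdot,x^*)$, the dual of $\Phi$ is jointly analytic in $(\Phi,w)$. The set of those $\Phi$ whose dual lies in $\mathcal G$ is therefore real-analytic.

Such a set is a locally finite union of analytic submanifolds (Bierstone and Milman 1988, Sect. 2). Their preimages under $x\mapsto H(\cdot,x)$ are locally closed, and finitely many of them cover an interval. Hence one preimage contains an open interval. Move $x^*$ into it, adjusting $w^*$ accordingly.

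Choose an analytic chart $\chi$ on that submanifold, and let $\chi$ take complex values. We obtain holomorphic functions $H(u,\chi)$ and $G(w,\chi)$, each a finite sum of products and dual for every $\chi$. The model corresponds to a smooth path $\chi(x)$. Since $w_x\ne0$, the function $w(u^*,\chi)$ is not constant.

*Step 4: conclusion.* Apply Lemmas 1 and 2 below. In the coordinates of Lemma 2, the point $M_\omega(\omega,1-\omega)$ becomes $M_\omega(\ell_1,\ell_2)$, with independent affine functions $\ell_1,\ell_2$. Thus $Z=\ell_1/\ell_2$ and $b=M_\omega\ell_2$. The two alternatives of Lemma 2 give (6) and (7), and the base level is not singular. We have $A\ne0$ since $M_\omega>0$. Finally, $B'\neq0$ by (A.1), since $\partial_x\alpha\ne0$. □

### A.3 Two lemmas

Let
$$H(u,\chi)=\sum_if_i(u)\varphi_i(\chi),\qquad G(w,\chi)=\sum_ig_i(w)\psi_i(\chi)$$
be finite sums, holomorphic near $(u^*,\chi^*)$ and $(w^*,\chi^*)$, with $\chi$ in a small polydisc. Assume that they are dual for each $\chi$ and that $w(u^*,\chi)$ is not constant. We may take the $\varphi_i$ linearly independent, and likewise the $\psi_i$.

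Define
$$\gamma=(a,b)=(wG,G)=(H-uH_u,H_u),\qquad Z=a/b=w,\qquad W=\mathrm da/\mathrm db=-u,$$
where $\mathrm da/\mathrm db$ is taken at fixed $\chi$. A constant invertible linear change of $(a,b)$ acts on $Z$ and $W$ by the same Möbius map. We allow such changes freely.

**Lemma 1** *There are local coordinates $s$ for $u$ and $t$ for $w$, not depending on $\chi$, with two properties. The functions $u,f_i$ of $s$ and $w,g_i$ of $t$ extend meromorphically to $\mathbb C$. The correspondence between $u$ and $w$ becomes $t=s+\kappa(\chi)$, with $\kappa$ holomorphic and non-constant.*

*Proof* *Step 1: the two Riemann surfaces are isomorphic.* Since the $\psi_i$ are independent, each $g_i(w)$ is a linear combination of $\chi$-derivatives of $G$ at fixed $w$. The coefficients depend only on $\chi$. By (A.2) and the chain rule, for each fixed $\chi$ the functions $w$ and $g_i(w)$ are rational in $u$ and finitely many $f_i^{(l)}(u)$. Symmetrically, the relations $u=-w-G/G_w$ and $H=-G^2/G_w$ show that $u$ and $f_i(u)$ are rational in $w$ and finitely many $g_i^{(l)}(w)$.

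Let $\mathcal S_H$ be the Riemann surface of the complete continuation of the germ $(u,f_1,f_2,\dots)$, with poles and algebraic branch points included. This is the analytic configuration of Weyl (1955), formed for a vector of functions. It has the following universal property. Suppose a connected Riemann surface carries meromorphic functions that locally arise from this germ by a change of variable. Then the change of variable extends to a holomorphic map into $\mathcal S_H$. Define $\mathcal S_G$ in the same way.

The operator $\mathrm d/\mathrm du$ preserves meromorphic functions on $\mathcal S_H$. Hence $u\mapsto w(u,\chi)$ extends to a holomorphic map $\mathcal S_H\to\mathcal S_G$. Its local inverse extends likewise. By the identity theorem, the extensions are mutually inverse isomorphisms.

*Step 2: they are not hyperbolic.* We use a classical argument. If the surfaces were hyperbolic, their Poincaré densities would satisfy
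$$\log\rho_G(w(u^*,\chi))=\log\rho_H(u^*)-\log|w_u(u^*,\chi)|.$$
The right side is harmonic on complex lines, while $\Delta\log\rho_G>0$. This would force $w(u^*,\chi)$ to be constant.

By uniformization, the universal covers are both the plane or both the sphere. Lift all functions to these covers, with coordinates $s$ and $t$. The correspondence becomes an automorphism $t=T_\chi(s)$. It depends holomorphically on $\chi$, because it does so near the base point. Moreover,
$$\gamma(t,\chi)=\sum_i\gamma_i(t)\psi_i(\chi),\qquad \gamma(T_\chi s,\chi)=\sum_i\delta_i(s)\varphi_i(\chi), \tag{A.3}$$
with meromorphic $\mathbb C^2$-valued coefficients. The meromorphic functions $Z(t)$ and $W(s)$ are non-constant and do not depend on $\chi$.

*Step 3: poles give fixed points.* Let $t_1$ be a pole of some $\gamma_i$. It is then a pole of $\gamma(\cdot,\chi)$ for a dense set of $\chi$. At a pole, $\gamma$ and $\gamma_t$ have the same limiting direction. So $W(T_\chi^{-1}t_1)=Z(t_1)$ for all $\chi$. The fibres of $W$ are discrete, and hence $s_1=T_\chi^{-1}t_1$ does not depend on $\chi$.

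On the sphere a pole exists, and we place $s_1$ and $t_1$ at infinity. In both cases we may now work on $\mathbb C$, with
$$T_\chi(s)=\lambda(\chi)s+\kappa(\chi).$$
If some $\gamma_i$ has a pole $t_1\in\mathbb C$, then $t-t_1=\lambda(\chi)(s-s_1)$. Taking $\log(s-s_1)$ and $\log(t-t_1)$ as new coordinates proves the lemma.

*Step 4: the entire case.* Let all $\gamma_i$ be entire. It suffices to show that $\lambda$ is constant, since we can then rescale $s$.

Suppose not. Choose closed balls $\mathcal B_1,\mathcal B_2$ in the polydisc such that $|\lambda(\chi')/\lambda(\chi)|\le\theta<1$ for $\chi\in\mathcal B_1$ and $\chi'\in\mathcal B_2$. Put $\nu(t)=\max_{\chi\in\mathcal B_1}|\gamma(t,\chi)|$. The maximum norms over the two balls are equivalent on each of the two finite-dimensional spaces in (A.3).

Given $t$, let $\chi$ attain $\nu(t)$ and put $s=T_\chi^{-1}t$. With a constant $C$ not depending on $t$,
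$$\nu(t)\le C\max_{\chi'\in\mathcal B_2}|\gamma(T_{\chi'}s,\chi')|\le C^2\max_{\chi'\in\mathcal B_2}\nu(T_{\chi'}s)\le C^2\max_{|t'|\le\theta|t|+C}\nu(t').$$
Iterating shows that $\nu$ has polynomial growth. So the $\gamma_i$ are polynomials.

After a linear change of $(a,b)$, we have $Z(t)\sim z_0t^e$ at infinity, with $z_0\neq0$ and $e\ge1$. For a dense set of $\chi$, the polynomial $b(\cdot,\chi)$ has the same degree $n$. Here $n\ge1$, because $W$ is not identically infinite. Then
$$W(s)=a_t/b_t\sim(1+e/n)\,z_0\,\lambda(\chi)^es^e .$$
Since $W$ does not depend on $\chi$, the function $\lambda^e$ is constant. This is a contradiction. □

**Lemma 2** *After a constant linear change of $(a,b)$, the function $Z$ is finite near the base point and, for some integer $k\ge1$, either*
$$b=A(\chi)\{Z^{-1/k}+B(\chi)\}^k\qquad\text{or}\qquad b=A(\chi)\{Z+B(\chi)\}^k .$$
*The functions $A$ and $B$ are holomorphic. In the first case, $Z$ and $B$ do not vanish.*

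*Proof* Use the coordinates of Lemma 1. From $a=Zb$ and $a_t=Wb_t$, we get
$$\{W(t-z)-Z(t)\}\,b_t=Z'(t)\,b,\qquad z=\kappa(\chi). \tag{A.4}$$
Let $b_1,\dots,b_r$ be a basis of the span of the functions $b(\cdot,\chi)$. The functions
$$t\mapsto\{W(t-z)-Z(t)\}\,b_i'(t)-Z'(t)\,b_i(t),\qquad i=1,\dots,r,$$
are linearly dependent for $z$ in the open range of $\kappa$. Their Wronskian is meromorphic in $(t,z)\in\mathbb C^2$, so it vanishes identically. Thus, for *every* $z\in\mathbb C$, equation (A.4) has a non-zero solution $b$ in the span of the $b_i$.

Call $t$ *regular* if $Z(t)$ is finite, $Z'(t)\neq0$, and no $b_i$ has a pole at $t$. The regular points form an open set with countable complement.

Suppose that $W(s_1)=Z(t_1)$ with $t_1$ regular, and take $z=t_1-s_1$. By (A.4), the solution $b$ vanishes at $t_1$, say to order $k\ge1$. Comparing the coefficients of $(t-t_1)^k$ gives
$$W'(s_1)=(1+1/k)\,Z'(t_1).$$
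The same argument applies at all nearby solutions of $W(s)=Z(t)$. The local solution $t(s)$ therefore has a continuous derivative with values in a countable set, and so it is affine. By the identity theorem,
$$W(s)\equiv Z\big(t_1+(1+1/k)(s-s_1)\big). \tag{A.5}$$
By Picard's theorem, such a pair $(s_1,t_1)$ exists. Hence $W(s)\equiv Z(c_ks+C)$, with $c_k=1+1/k$ and a constant $C$.

Now let $t_1,t_2$ be any regular points with $Z(t_1)=Z(t_2)$. Choose $s_1$ with $c_ks_1+C=t_1$, and apply (A.5) to $(s_1,t_2)$. This gives
$$Z(t)\equiv Z\big(t_2+\rho(t-t_1)\big)\qquad\text{for some real }\rho>0 .$$
If $\rho\ne1$, then $Z$ is invariant under an affine contraction and is therefore constant. So $\rho=1$, and $t_2-t_1$ belongs to the group $\Pi$ of periods of $Z$.

The induced map from $\mathbb C/\Pi$ to the sphere thus takes all but countably many values at most once. Being an open map, it is injective. This excludes a lattice $\Pi$. If $\Pi$ is trivial, $Z$ is a Möbius function of $t$. If $\Pi$ is cyclic, $Z$ is a Möbius function of an exponential.

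After a linear change of $(a,b)$ and a common rescaling of $s$ and $t$, we have $Z=e^t$ or $Z=t$. In these two cases (A.4) becomes, respectively,
$$\frac{b_t}{b}=\frac1{e^{C-c_k\kappa}\,e^{t/k}-1}\qquad\text{and}\qquad\frac{b_t}{b}=\frac{k}{t+k(C-c_k\kappa)} .$$
Integration gives the stated forms, with $B=-e^{C-c_k\kappa}$ and $B=k(C-c_k\kappa)$, respectively. □
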